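\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diam}{diam}
\let\phi\varphi
\let\epsilon\varepsilon

\title{Lower bounds for forward-backward splitting\\ on surfaces with edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how the rate of forward-backward splitting in Alexandrov spaces depends on the upper curvature bound. We consider convex problems with a bounded domain, whose smooth term has bounded first and second derivatives, and step sizes in the usual range $(0,2/L]$. For curvature between $0$ and $\kappa\ge1$, with the other parameters normalised, the best worst-case error after $N$ steps with nonincreasing step sizes is of order $\min\{N^{-1/2},\sqrt\kappa/N\}$. The lower bound comes from explicit convex surfaces, and includes the flat capped cylinder as the case $\kappa=\infty$. In dimension three, the error is at least of order $\min\{N^{-3/4},\sqrt\kappa/N\}$ even without monotonicity of the step sizes. On the capped cylinder, we also give a single strongly convex problem for which constant step sizes do not give convergence to the minimiser, and no nonsummable step sizes give linear convergence.
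\end{abstract}

\section{Introduction}

We ask how fast the forward-backward method
\begin{equation}
    \label{eq:fb}
    w^k=\exp_{x^k}\bigl(-\tau_k\nabla F(x^k)\bigr),
    \qquad
    x^{k+1}\in\argmin_{p\in X}\Bigl\{G(p)+\frac1{2\tau_k}d^2(w^k,p)\Bigr\}
\end{equation}
can solve the convex problem
\begin{equation}
    \label{eq:problem}
    \min_{x\in X}~H(x):=F(x)+G(x)
\end{equation}
when the space $X$ has a sharp, or nearly sharp, edge. Von Koch and Valkonen \cite{vKV} proved that the method converges in Alexandrov spaces with curvature bounded on both sides. In the presence of curvature, their estimate for the error after $N$ steps is at best of order $N^{-1/2}$. If the upper curvature bound $\kappa$ is positive, it also requires a starting point within distance of order $\kappa^{-1/2}$ of a minimiser. One of their two test surfaces is a cylinder closed by flat discs. It has nonnegative curvature but no upper curvature bound, and their theory does not cover iterates that keep crossing its edges.

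For fixed curvature bounds, faster rates are known. On smooth manifolds, Bergmann, Jasa, John, and Pfeffer \cite{BJJP} obtain the rate $O(1/N)$ when the initial sublevel set is bounded, and linear convergence under strong convexity. Their step sizes and constants depend on the curvature bounds. One might hope that the dependence on the upper bound can be removed. Indeed, gradient descent has the rate $O(1/N)$ on every nonnegatively curved manifold, with no curvature in the constant \cite{BFM}. The method that minimises a linearised model of the whole objective, called the total surrogate in \cite{vKV}, likewise has a linear rate free of curvature under strong convexity \cite[Proposition 5]{MRP}.

\emph{We show that for the split method \eqref{eq:fb}, the upper curvature bound cannot be removed from the rate.} Suppose that $F$ is $L_F$-Lipschitz, that its second derivatives along geodesics are bounded by $L$ in absolute value, and that $\dom G$ has diameter at most $D$. Over spaces with curvature between $0$ and $\kappa$, the best worst-case error achievable by nonincreasing step sizes $\tau_k\le2/L$ is, up to absolute constants,
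\begin{equation}
    \label{eq:rate}
    \min\biggl\{\sqrt{\frac{LL_FD^3}{N}},\ \frac{\sqrt\kappa\,L_FD^2}{N}\biggr\},
    \qquad\text{provided that}\quad
    \frac1{\sqrt\kappa}\le\frac{L_F}{L}\le D\le\frac{NL_F}{L}.
\end{equation}
Thus, in this class of problems, the order $N^{-1/2}$ of \cite{vKV} can be attained uniformly in the curvature, from any starting point in $\dom G$, and no nonincreasing step sizes attain a better uniform order. For strongly convex problems, the corresponding uniform order is $N^{-2}$. Both lower bounds hold on the capped cylinder itself. The hard problems depend on $N$ but not on the step sizes, so the bounds cover adaptive rules such as monotone backtracking.

Increasing step sizes do not restore the Euclidean rate. On the product of our surfaces with a line, and with $L$, $L_F$, $D$ normalised, every choice of $\tau_k\le 2/L$ leaves an error at least of order $\min\{N^{-3/4},\sqrt\kappa/N\}$. For $N\ge\kappa^2$ this is again sharp. For smaller $N$ and nonmonotone step sizes, a gap remains between our upper and lower bounds.

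All the examples use the fact that an arc of length $\tau$ of the edge of a unit cylinder is longer than its chord, by about $\tau^3/24$. We let $G$ be the indicator function of a segment that starts at the edge and runs down the side. We choose $-\nabla F$ almost parallel to the edge, with a small downward slope $\delta$. The forward step follows a helix and descends by $\delta\tau$. If $\tau$ is large compared with $\delta$, the shortest way back to the segment leads across the cap, and ends where the step began. Hence a point that is not a minimiser is fixed by every step that is not very short. On Hadamard manifolds, where the method was studied in \cite{Feng}, the projected gradient map has no such fixed points \cite[Proposition 8]{FGGL}.

The earlier curvature-dependent lower bounds for geodesically convex optimisation that we know of \cite{HM,CB22,CB23} use negative curvature, and apply to all algorithms in an oracle model. Ours use positive curvature, and concern only the method \eqref{eq:fb}. They do not contradict the results of \cite{vKV}, and they make no claim about the particular Lasso objective tested there.

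After fixing the setting in Section~\ref{sec:setting}, we construct the surfaces and the convex functions in Section~\ref{sec:cylinder}. Section~\ref{sec:map} contains the two estimates for a single step, one for each direction of \eqref{eq:rate}. We turn them into complexity bounds in Section~\ref{sec:fb}. We finish in Section~\ref{sec:example} with one fixed strongly convex problem on which no nonsummable step sizes in the above range give linear convergence.

\section{Convex problems in Alexandrov spaces}
\label{sec:setting}

We follow the terminology of \cite{vKV}, and refer to \cite{AKP,BH} for metric geometry. A geodesic is a shortest path of constant speed. A set is convex if it contains every geodesic between two of its points. A function $H$ is $\mu$-convex if
\[
    H(\gamma(t))\le(1-t)H(\gamma(0))+tH(\gamma(1))-\frac\mu2t(1-t)d^2(\gamma(0),\gamma(1))
\]
along all geodesics $\gamma:[0,1]\to X$. A function $F$ is uniformly smooth with factor $L$ if $-F$ is $(-L)$-convex. We write $t_-:=\max\{-t,0\}$.

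\begin{assumption}
    \label{ass:space}
    $X$ is a complete and locally compact Alexandrov space without boundary, and its curvature has a finite lower bound and a finite upper bound.
\end{assumption}

By theorems of Berestovskii and Nikolaev \cite{BN}, such a space is a Riemannian manifold whose metric tensor is of class $C^{1,\alpha}$ in harmonic coordinates. In particular, the Christoffel symbols are continuous, and geodesics solve the geodesic equation. As in \cite[Section 5]{vKV}, $\exp_xv$ is the endpoint of the locally shortest path with initial velocity $v$.

\begin{assumption}
    \label{ass:func}
    For some $L,L_F,D>0$, the following hold.
    \begin{enumerate}[(i),nosep]
        \item $F:X\to\R$ is differentiable and $L_F$-Lipschitz, and both $F$ and $-F$ are uniformly smooth with factor $L$.
        \item $G:X\to\R\cup\{\infty\}$ is proper, convex, and lower semicontinuous, and $\diam\dom G\le D$.
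        \item $F$ is convex on a closed convex set containing $\dom G$.
    \end{enumerate}
\end{assumption}

Under these assumptions $H$ has a minimiser $x^*$. Convexity on a subset, as in (iii), is also what \cite[Section 6.1]{vKV} requires. On the closed surfaces below, a finite function that is convex everywhere is constant. We always take $x^0\in\dom G$. If the minimiser in \eqref{eq:fb} is not unique, our statements hold for every choice.

For the upper bounds, we need three standard consequences of smoothness.

\begin{lemma}[The gradient field]
    \label{lem:field}
    Let Assumptions \ref{ass:space} and \ref{ass:func}(i) hold. Then:
    \begin{enumerate}[(i),nosep]
        \item The function $|\nabla F|$ is $L$-Lipschitz.
        \item The flow $\Phi_t$ of $\nabla F$ exists for all $t\in\R$, and is $e^{L|t|}$-Lipschitz.
        \item Along $\gamma(t)=\exp_x(-t\nabla F(x))$, $t\ge0$, we have $|\dot\gamma(t)+\nabla F(\gamma(t))|\le LL_Ft$.
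    \end{enumerate}
\end{lemma}

\begin{proof}
    In a harmonic chart, the geodesic midpoint and the coordinate midpoint of nearby points $p,q$ differ by $O(|p-q|^2)$. Hence $|F(p)+F(q)-2F(\frac{p+q}2)|=O(|p-q|^2)$, so $F$ is of class $C^{1,1}$. Expansion along geodesics shows that the covariant Hessian has norm at most $L$ wherever it exists. The metric, the Christoffel symbols, and $\nabla F$ are continuous. Thus the mollifications of $F$ in the chart satisfy the same bound with $L+o(1)$, locally uniformly. In the limit, along any $C^1$ curve, $\nabla F$ differs from its parallel transport by at most $L$ times the length of the curve. This gives (i) and (iii).

    The field $\nabla F$ is bounded and locally Lipschitz, so its flow is complete. By the first variation formula, the distance between two flow lines grows at a rate of at most $L$ times that distance, in either direction of time. Gr\"onwall's inequality gives (ii).
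\end{proof}

\section{Capped cylinders}
\label{sec:cylinder}

We round off the edges of the capped cylinder by bands of constant curvature $\kappa$.

\begin{definition}[The surfaces $S_\kappa$]
    Let $D\ge1$ and $1\le\kappa\le\infty$. Put $\rho:=\kappa^{-1/2}\arcsin(\kappa^{-1/2})$, so that $\rho=0$ for $\kappa=\infty$. For $y\le D+4$, define
    \[
        f(y):=
        \begin{cases}
            1, & y\ge0,\\
            \cos(\sqrt\kappa\,y), & -\rho\le y<0,\\
            f(-\rho)+y+\rho, & -\rho-f(-\rho)\le y<-\rho,
        \end{cases}
    \]
    and extend $f$ symmetrically about $y=D+4$. Then $S_\kappa$ is the closed surface of revolution with the metric $dy^2+f(y)^2d\phi^2$, where $\phi\in\R/2\pi\mathbb Z$.
\end{definition}

The coordinate $y$ measures distance down the side from the upper edge $\{y=0\}$, and is negative on the upper cap. The surface $S_1$ is the capsule and $S_\infty$ is the capped cylinder of \cite[Section 7]{vKV}. The profile $f$ is concave. For $y\le D+4$ it satisfies
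\begin{equation}
    \label{eq:profile}
    0\le f'\le1,
    \qquad
    1-y_-\le f(y)\le\min\{1,\,1+y+\rho\},
    \qquad\text{and}\quad \rho\le2/\kappa.
\end{equation}

For finite $\kappa$, the surface $S_\kappa$ satisfies Assumption~\ref{ass:space} with the curvature bounds $0$ and $\kappa$. Indeed, $f$ is $C^{1,1}$ with $0\le-f''\le\kappa f$, so smoothing the profile exhibits $S_\kappa$ as a limit of smooth surfaces of revolution with Gaussian curvature in $[0,\kappa]$. By Clairaut's relation, a closed local geodesic on such a surface is a parallel of the cylindrical part, or crosses that part at least twice. Its length is therefore at least $2\pi\ge2\pi/\sqrt\kappa$, and the upper bound holds globally \cite[II.4.16]{BH}. Both bounds pass to the limit, and to the product $S_\kappa\times\R$.

The convex surface $S_\infty$ has only the lower bound $0$. Its geodesics cross the edges transversally and are straight in an unfolding; see \cite[Section 7.3]{vKV}. The exponential map is undefined only at edge points in directions tangent to the edge, and our iterations never use such a direction. For every $\kappa$, geodesics are $C^1$ and piecewise smooth in the coordinates $(y,\phi)$, away from the two poles.

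\subsection{Distances near the edge}

We write $d_\theta(a,b)$ for the distance between the points $(y,\phi)=(a,\theta)$ and $(b,0)$. We estimate its square through the energy $\int_0^1(\dot y^2+f(y)^2\dot\phi^2)\,dt$, whose minimum over paths joining the two points is $d_\theta^2(a,b)$.

\begin{lemma}[Shortcuts through the cap]
    \label{lem:dist}
    Let $a,b\in[-\frac1{10},D+1]$ and $0\le\theta\le\frac14$. Let $\gamma$ be a geodesic from $(a,\theta)$ to $(b,0)$, and let $m$ be the minimum of $y$ on $\gamma$. Then:
    \begin{enumerate}[(i)]
        \item Along $\gamma$, we have $\min\{a,b\}-\theta/2\le y\le\max\{a,b\}+\theta/2$ and $0\le\phi\le\theta$.
        \item $d_\theta^2(a,b)\ge(a+b-2m)^2+\theta^2(1-2m_-)$.
        \item $d_\theta^2(a,a)\le\theta^2\min\{1,\ 1+a+\rho-\theta^2/48\}$.
        \item If $m<b$, then $d_\theta^2(a,b-\epsilon)\le d_\theta^2(a,b)-2\epsilon(b-m)+O(\epsilon^2)$ as $\epsilon\searrow0$.
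    \end{enumerate}
\end{lemma}

\begin{proof}
    (i) Following a parallel and then a meridian gives $d_\theta(a,b)\le|a-b|+\theta$. The length of $\gamma$ is at least the total variation of $y$, which yields the bounds on $y$. In particular, $\gamma$ avoids the poles and stays where \eqref{eq:profile} holds. The total variation $V$ of $\phi$ along $\gamma$ is at least $\theta$. If $V>\theta$, replacing $\dot\phi$ by $-\theta|\dot\phi|/V$ gives a shorter path with the same endpoints. Hence $\phi$ decreases monotonically from $\theta$ to $0$.

    (ii) The total variation of $y$ is at least $a+b-2m$. Moreover, $f^2\ge(1-m_-)^2\ge1-2m_-$ along $\gamma$. Apply the Cauchy--Schwarz inequality to each term of the energy.

    (iii) The parallel gives the bound $\theta^2$. For the other bound, take $\phi(t)=\theta(1-t)$ and $y(t)=a-g(t)$, where $g(t)=\theta^2t(1-t)/4$. Then $\int_0^1\dot g^2\,dt=\theta^4/48$ and $\int_0^1g\,dt=\theta^2/24$. By \eqref{eq:profile}, we have $f^2\le f\le1+a+\rho-g$ on this path. Its energy is thus at most $\theta^4/48+\theta^2(1+a+\rho-\theta^2/24)$.

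    (iv) Choose $t_0<1$ with $y(t_0)=m$. On $[t_0,1]$, replace $y(t)$ by $y(t)-\epsilon(t-t_0)/(1-t_0)$, and leave $\phi$ unchanged. As $f$ is nondecreasing, the second term of the energy does not increase. The first term changes by $(\epsilon^2-2\epsilon(b-m))/(1-t_0)$.
\end{proof}

\subsection{Convex functions near the edge}

We treat the surface and its product with a line together. Let $X=S_\kappa\times\R$, with coordinates $(y,\phi,s)$. Fix
\[
    \beta\in(0,1],\qquad\beta':=\sqrt{1-\beta^2},\qquad\delta\in[0,1],\qquad\mu\in\{0,1\}.
\]
For $\beta=1$, everything below also holds on $X=S_\kappa$, with $s\equiv0$. We take $D=1$, except when $\beta=1$ and $\mu=0$, in which case $D\ge1$ is arbitrary. On the closed set
\[
    A:=\bigl\{\phi^2+y_-^2\le\tfrac1{100},\ y\le D+1,\ |s|\le2\bigr\},
\]
define
\begin{equation}
    \label{eq:F}
    F:=-\phi+5(\phi^2+y_-^2)-\delta(\beta y+\beta's)+\frac\mu2(y^2+s^2).
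\end{equation}
The first term makes the gradient almost parallel to the edge. The second restores convexity on the cap.

\begin{lemma}
    \label{lem:F}
    The set $A$ is convex, and $F$ is $\mu$-convex on $A$. Moreover, $F$ has an extension to $X$ that satisfies Assumption \ref{ass:func}(i) with $L=L_F=L_0$. Here $L_0\ge10$ is an absolute constant.
\end{lemma}

\begin{proof}
    In the orthonormal frame $(\partial_y,f^{-1}\partial_\phi)$ of $S_\kappa$, the Hessians of the coordinate functions are
    \begin{equation}
        \label{eq:hess}
        \nabla^2\phi=-\frac{f'}{f^2}\begin{pmatrix}0&1\\1&0\end{pmatrix}
        \quad\text{and}\quad
        \nabla^2y=\frac{f'}{f}\begin{pmatrix}0&0\\0&1\end{pmatrix}.
    \end{equation}
    The functions we consider are $C^1$ along geodesics, so it suffices to bound their Hessians separately for $y\ge0$ and for $y<0$.

    Let $U:=\{|\phi|\le\frac1{10},\ -\frac15\le y\le D+2\}\subset S_\kappa$ and $Q:=(\phi^2+y_-^2)/2$. On $U$, we have $f\ge\frac45$. The two Hessians in \eqref{eq:hess} therefore have norms at most $\frac{25}{16}$ and $\frac54$, and both vanish on the side. On the side, $\nabla^2Q=d\phi^2$. On $U\cap\{y<0\}$,
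    \[
        \nabla^2Q=d\phi^2+dy^2+\phi\nabla^2\phi+y\nabla^2y
        \succeq\Bigl(1-\frac1{10}\cdot\frac{25}{16}-\frac15\cdot\frac54\Bigr)I\succeq\frac12I.
    \]
    Thus $Q$ and $y$ are convex along geodesics in $U$. By Lemma~\ref{lem:dist}(i) and rotational symmetry, a geodesic between points of $A$ projects into $U$. It follows that $A$ is convex.

    On the side, the Hessian of $F$ is $10\,d\phi^2+\mu\,dy^2+\mu\,ds^2\succeq\mu I$. On $U\cap\{y<0\}$, the coefficient $\mu y-\delta\beta$ of $\nabla^2y$ has absolute value at most $\frac65$. The Hessian of $F$ in the directions of $S_\kappa$ is then at least $(5-\frac{25}{16}-\frac32)I\succeq I$, and in the direction of $s$ it is $\mu$. Hence $F$ is $\mu$-convex on $A$.

    To extend $F$, multiply $-\phi+10Q$ by a cut-off function that equals $1$ on $U$ and is supported in $\{|\phi|\le1,\ -\frac12\le y\le D+3\}$. The rest of \eqref{eq:F} is a function of $y$ plus a function of $s$. Extend these by cutting off their first derivatives, so that they are locally constant outside $[-\frac12,D+3]$ and $[-3,3]$, respectively. Since $\mu=1$ only when $D=1$, all first and second coordinate derivatives can be kept below an absolute constant. The derivatives in $y$ and $\phi$ vanish unless $f\ge\frac12$, so \eqref{eq:hess} gives absolute bounds for $\nabla F$ and $\nabla^2F$.
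\end{proof}

On the side, $F$ has second derivative $10$ in the direction of $\phi$. Every admissible smoothness factor $L$ is therefore at least $10$, and the range $0<\tau\le\frac15$ used below contains the range $0<\tau\le2/L$.

\section{Proximal gradient map}
\label{sec:map}

We now analyse a single step of \eqref{eq:fb}, first in the examples and then in general.

\subsection{The key estimate near an edge}

Let $X$ and $F$ be as in Lemma~\ref{lem:F}, with $\delta>0$. Let $G$ be the indicator function of the segment
\begin{equation}
    \label{eq:segment}
    \Omega:=\{x(u)\mid0\le u\le D\}\subset A,
    \qquad\text{where}\quad
    x(u):=(\beta u,0,\beta'u).
\end{equation}
Meridian segments are the unique geodesics between their endpoints in the region considered. Thus $\Omega$ is convex, $u$ is its arc length parameter, and Assumption~\ref{ass:func} holds. On $\Omega$, the objective is
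\begin{equation}
    \label{eq:H}
    H(x(u))=-\delta u+\frac\mu2u^2.
\end{equation}
The next lemma says that a step never advances further than it would on the real line, and that a long step does not advance at all.

\begin{lemma}[Key lemma, stalling]
    \label{lem:stall}
    Let $0\le u\le D/2$, $\mu u\le\delta$, and $0<\tau\le\frac15$. Let one step of \eqref{eq:fb} with step size $\tau$ lead from $x(u)$ to $x(v)$. Then
    \begin{equation}
        \label{eq:flat}
        v\le u+\tau(\delta-\mu u).
    \end{equation}
    Furthermore,
    \begin{equation}
        \label{eq:stall}
        v\le u
        \quad\text{whenever}\quad
        \tau\ge T(u):=\max\Bigl\{\frac{192\,\delta}{\beta},\ \sqrt{192(\beta u+\rho)}\Bigr\}.
    \end{equation}
\end{lemma}

\begin{proof}
    Put $u':=u+\tau(\delta-\mu u)\in[u,D]$. By \eqref{eq:F},
    \[
        -\nabla F(x(u))=\partial_\phi+(\delta-\mu u)(\beta\partial_y+\beta'\partial_s).
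    \]
    The forward step therefore follows a straight line in the flat region $\{y\ge0\}$. If it starts on the edge, it leaves the edge transversally. It ends at $w=(\beta u',\tau,\beta'u')$. Consequently, $v$ minimises
    \[
        \psi(z):=d^2(w,x(z))=d_\tau^2(\beta u',\beta z)+\beta'^2(z-u')^2
        \quad\text{over}\quad z\in[0,D].
    \]
    Both claims are trivial if $v=0$, so suppose that $v>0$. Let $m$ be the minimum of $y$ on a geodesic of $S_\kappa$ from $(\beta u',\tau)$ to $(\beta v,0)$. Then $m\le\beta u'$ and $m\le\beta v$.

    If $m=\beta v$, we get $v\le u'$ at once. If $m<\beta v$, Lemma~\ref{lem:dist}(iv) gives
    \[
        0\le\psi(v-\epsilon)-\psi(v)\le-2\epsilon\bigl(\beta(\beta v-m)+\beta'^2(v-u')\bigr)+O(\epsilon^2).
    \]
    Letting $\epsilon\searrow0$ and using $\beta^2+\beta'^2=1$, we obtain
    \begin{equation}
        \label{eq:foot}
        v\le\beta m+\beta'^2u'.
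    \end{equation}
    Again $v\le u'$, which proves \eqref{eq:flat}.

    Now let $\tau\ge T(u)$. Then $\tau\delta\le\beta\tau^2/192$ and $\beta u+\rho\le\tau^2/192$, so $\beta u'+\rho\le\tau^2/96$. By Lemma~\ref{lem:dist}(ii) and (iii),
    \[
        \tau^2(1-2m_-)\le\psi(v)\le\psi(u')=d_\tau^2(\beta u',\beta u')\le\tau^2\Bigl(1-\frac{\tau^2}{96}\Bigr).
    \]
    Hence $m\le-\tau^2/192$; that is, the geodesic enters the cap. In particular $m<\beta v$, and \eqref{eq:foot} yields
    \[
        v\le u'-\frac{\beta\tau^2}{192}\le u+\tau\delta-\frac{\beta\tau^2}{192}\le u.
        \qedhere
    \]
\end{proof}

For $\kappa=\infty$ and $\beta=1$, the lemma shows that $x(0)$, which is not a minimiser, is a fixed point for all step sizes $192\,\delta\le\tau\le\frac15$.

\subsection{The key estimate without curvature}

To see that these examples are the worst possible, we need a one-step inequality whose constants do not involve the curvature. We compare geodesics with a flow line of $\nabla F$, by completing the square in the action. This identity is familiar from the large deviation theory of gradient systems \cite{FW}. The second part of the lemma is, up to constants, an inequality from the proof of \cite[Theorem 4.6]{BJJP}. We include its short proof to cover nonsmooth metrics.

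\begin{lemma}[Key lemma, descent]
    \label{lem:descent}
    Let Assumptions \ref{ass:space} and \ref{ass:func} hold. Let one step of \eqref{eq:fb} with step size $0<\tau\le1/L$ lead from $x$ to $x^+$. Then, for all $p\in X$,
    \begin{equation}
        \label{eq:key-free}
        H(x^+)\le H(p)+\frac9\tau d^2(x,p)+57L^2L_F^2\tau^3.
    \end{equation}
    If the curvature lies between $-\kappa$ and $\kappa$, and $\tau\le(2L+5L_F\sqrt\kappa)^{-1}$, then also
    \begin{equation}
        \label{eq:key-kappa}
        H(x^+)\le H(p)+\frac1\tau d^2(x,p).
    \end{equation}
\end{lemma}

\begin{proof}
    Let $w:=\exp_x(-\tau\nabla F(x))$ and $\Psi(p):=d^2(w,p)/(2\tau)-F(p)$. The point $x^+$ minimises $H+\Psi$, so
    \begin{equation}
        \label{eq:psi}
        H(x^+)\le H(p)+\Psi(p)-\Psi(x^+).
    \end{equation}

    For a Lipschitz curve $c:[0,\tau]\to X$ with $c(0)=w$, define
    \[
        \mathcal A(c):=\frac12\int_0^\tau|\dot c|^2\,dt-F(c(\tau))
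        \quad\text{and}\quad
        E(c):=\Bigl(\tau\int_0^\tau|\dot c-\nabla F(c)|^2\,dt\Bigr)^{1/2}.
    \]
    Then $\Psi(p)$ is the minimum of $\mathcal A$ over curves ending at $p$. Expanding the square gives
    \begin{equation}
        \label{eq:square}
        \mathcal A(c)=\frac{E(c)^2}{2\tau}-F(w)-\frac12\int_0^\tau|\nabla F(c)|^2\,dt.
    \end{equation}
    Let $\sigma(t):=\Phi_t(w)$. By Lemma~\ref{lem:field}(ii), $\Phi_t$ is $3$-Lipschitz for $|t|\le\tau$. The curve $r\mapsto\Phi_{t-r}(c(r))$, $0\le r\le t$, joins $\sigma(t)$ to $c(t)$ with speed at most $3|\dot c(r)-\nabla F(c(r))|$. Therefore
    \begin{equation}
        \label{eq:track}
        d(c(t),\sigma(t))\le3\int_0^\tau|\dot c-\nabla F(c)|\,dr\le3E(c).
    \end{equation}
    By Lemma~\ref{lem:field}(i), the function $|\nabla F|^2/2$ is $LL_F$-Lipschitz. Put $\eta:=LL_F\tau^2$. Since $E(\sigma)=0$, \eqref{eq:square} and \eqref{eq:track} show that
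    \begin{equation}
        \label{eq:action}
        \Bigl|\mathcal A(c)-\mathcal A(\sigma)-\frac{E(c)^2}{2\tau}\Bigr|\le\frac{3\eta E(c)}\tau.
    \end{equation}
    In particular, $\Psi(x^+)\ge\mathcal A(\sigma)-9\eta^2/(2\tau)$.

    Next, let $q:=\sigma(\tau)$. Apply the first inequality of \eqref{eq:track} to the path of the forward step, run backwards from $w$ to $x$. With Lemma~\ref{lem:field}(iii), this gives $d(x,q)\le3\eta/2$. Let $\alpha:[0,\tau]\to X$ be a geodesic from $q$ to $p$, and set $c(t):=\Phi_{t-\tau}(\alpha(t))$. This curve joins $w$ to $p$ and satisfies $|\dot c-\nabla F(c)|\le3d(q,p)/\tau$ almost everywhere. Hence $E(c)\le3d(q,p)\le3d(x,p)+9\eta/2$. By \eqref{eq:action},
    \[
        \Psi(p)-\Psi(x^+)\le\frac{(E(c)+3\eta)^2}{2\tau}
        \le\frac{(3d(x,p)+15\eta/2)^2}{2\tau}
        \le\frac{9d^2(x,p)+57\eta^2}{\tau}.
    \]
    Together with \eqref{eq:psi}, this proves \eqref{eq:key-free}.

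    For \eqref{eq:key-kappa}, it suffices by \eqref{eq:psi} to show that
    \begin{equation}
        \label{eq:sandwich}
        0\le\Psi(p)-\Psi(x)\le d^2(x,p)/\tau\quad\text{for all}\quad p\in X.
    \end{equation}
    The closed ball $B$ with centre $w$ and radius $5\tau L_F\le\kappa^{-1/2}$ is convex. The forward step is shorter than $\pi/\sqrt\kappa$, so it is a geodesic, and $\nabla\Psi(x)=0$. By comparison with the model spaces, the second derivative of $d^2(w,\cdot)/2$ along unit-speed geodesics in $B$ lies between $\cot1>\frac12$ and $\coth1<\frac32$. As $L\le1/(2\tau)$, that of $\Psi$ lies in $[0,2/\tau]$. This gives \eqref{eq:sandwich} for $p\in B$. For $p\notin B$, we have $r:=d(x,p)\ge4\tau L_F$. The triangle inequality and the Lipschitz continuity of $F$ then give
    \[
        \Bigl|\Psi(p)-\Psi(x)-\frac{r^2}{2\tau}\Bigr|\le2L_Fr\le\frac{r^2}{2\tau},
    \]
    which is \eqref{eq:sandwich} again.
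\end{proof}

\section{Forward-backward method}
\label{sec:fb}

In the two lower bounds of this section, $F$ is the function of Lemma~\ref{lem:F}, $G$ is the indicator function of \eqref{eq:segment}, and $x^0=x(0)$. We write $x^k=x(u_k)$. In each case the problem is fixed before the step sizes are chosen. The step sizes may therefore depend on the iterates, and on the problem, in any way.

\subsection{Nonincreasing step sizes}

\begin{theorem}[Lower bound, nonincreasing step sizes]
    \label{thm:monotone}
    Let $1\le\kappa\le\infty$, $N\ge D\ge1$, and $X=S_\kappa$. There are functions $F,G$ satisfying Assumption~\ref{ass:func} with $L=L_F=L_0$, and a point $x^0\in\dom G$, such that for all nonincreasing step sizes $\tau_k\in(0,\frac15]$,
    \[
        \min_{k\le N}H(x^k)-H(x^*)\ge\frac1{80}\min\biggl\{\frac{D^{3/2}}{\sqrt N},\ \frac{\sqrt\kappa\,D^2}{N}\biggr\}.
    \]
    If $D=1$ and $\sqrt\kappa\ge50N$, there is also such a problem with $H$ $1$-convex for which the left-hand side is at least $(400N)^{-2}/8$.
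\end{theorem}

\begin{proof}
    Take $\beta=1$. By \eqref{eq:profile}, $T(0)\le T:=\max\{192\,\delta,20/\sqrt\kappa\}$. By \eqref{eq:stall}, the iterates stay at $x(0)$ as long as $\tau_k\ge T$. Once a step size is below $T$, so are all later ones.

    For the first claim, take $\mu=0$ and
    \[
        \delta:=\min\biggl\{\frac1{20}\sqrt{\frac DN},\ \frac{D\sqrt\kappa}{40N}\biggr\}.
    \]
    Then $\delta\le1$ and $N\delta T\le D/2$. By induction, \eqref{eq:flat} gives $u_k\le k\delta T\le D/2$ for all $k\le N$. The minimiser is $x(D)$, so \eqref{eq:H} yields $H(x^k)-H(x^*)\ge\delta D/2$.

    For the second claim, take $\mu=1$ and $\delta:=1/(400N)$. Then $T\le1/(2N)$ and $x^*=x(\delta)$. Inequality \eqref{eq:flat} now reads
    \begin{equation}
        \label{eq:contract}
        \delta-u_{k+1}\ge(1-\tau_k)(\delta-u_k).
    \end{equation}
    It keeps $u_k\le\delta$, so Lemma~\ref{lem:stall} applies at every step. For $k\le N$, we get $\delta-u_k\ge(1-T)^k\delta\ge\delta/2$. Thus $H(x^k)-H(x^*)=(\delta-u_k)^2/2\ge\delta^2/8$.
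\end{proof}

\subsection{Arbitrary step sizes}

The threshold $T(u)$ grows with the distance $\beta u$ from the edge. A rule that is allowed to increase the step size can therefore start with short steps and lengthen them as it moves away. To delay such a rule, we use the extra dimension, and let the segment leave the edge at a small angle $\beta$.

\begin{theorem}[Lower bound, arbitrary step sizes]
    \label{thm:arbitrary}
    Let $1\le\kappa\le\infty$, $N\ge1$, $D=1$, and $X=S_\kappa\times\R$. There are functions $F,G$ satisfying Assumption~\ref{ass:func} with $L=L_F=L_0$, and a point $x^0\in\dom G$, such that for all step sizes $\tau_k\in(0,\frac15]$,
    \[
        \min_{k\le N}H(x^k)-H(x^*)\ge\frac1{112}\min\biggl\{\frac1{N^{3/4}},\ \frac{\sqrt\kappa}{N}\biggr\}.
    \]
    If $\sqrt\kappa\ge50N$, there is also such a problem with $H$ $1$-convex for which the left-hand side is at least $2000^{-2}N^{-3}/8$.
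\end{theorem}

\begin{proof}
    For the first claim, take $\mu=0$ and
    \[
        \omega:=\min\bigl\{1,\ \max\{(2N)^{-1/4},\,2\kappa^{-1/2}\}\bigr\},
        \qquad
        \beta:=\omega^2,
        \qquad
        \delta:=\frac1{28N\omega}.
    \]
    We check that if $u_k\le\frac12$, then $u_{k+1}\le u_k+14\omega\delta$. For $\tau_k<14\omega$ this follows from \eqref{eq:flat}. If $\tau_k\ge14\omega$, then $\omega<1$, so $\omega^4\ge1/(2N)$ and $\rho\le2/\kappa\le\omega^2/2$. Consequently,
    \[
        \frac{192\,\delta}\beta=\frac{192}{28N\omega^3}\le14\omega
        \quad\text{and}\quad
        \sqrt{192(\beta u_k+\rho)}\le\sqrt{192}\,\omega\le14\omega.
    \]
    Hence $\tau_k\ge T(u_k)$, and $u_{k+1}\le u_k$ by \eqref{eq:stall}. Since $14\omega\delta=1/(2N)$, induction gives $u_k\le k/(2N)\le\frac12$ for $k\le N$. The error is therefore at least $\delta/2=1/(56N\omega)$, which implies the stated bound.

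    For the second claim, take $\mu=1$, $\beta:=N^{-1/2}$, and $\delta:=N^{-3/2}/2000$. For $u\le\delta$, we have
    \[
        \frac{192\,\delta}\beta\le\frac1{2N}
        \quad\text{and}\quad
        192(\beta u+\rho)\le\Bigl(\frac{192}{2000}+\frac{384}{2500}\Bigr)\frac1{N^2}\le\frac1{4N^2}.
    \]
    Thus $T(u)\le1/(2N)$. Use \eqref{eq:stall} when $\tau_k\ge1/(2N)$, and \eqref{eq:contract} otherwise. In both cases $\delta-u_{k+1}\ge(1-\frac1{2N})(\delta-u_k)$. As before, the error is at least $\delta^2/8$ for $k\le N$.
\end{proof}

\begin{remark}[Variants of the method]
    The proofs bound $u_k$ from above, so both theorems also apply to any geodesic average of $x^0,\dots,x^N$. They also cover rules that shorten the step to keep the forward path minimising, since these are particular choices of $\tau_k$. We do not treat the variant that continues the forward step beyond the cut locus by the gradient exponential map of \cite[Section 4.2]{vKV}.
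\end{remark}

\begin{remark}[Total surrogate]
    The total surrogate step of \cite[Section 6.1]{vKV} minimises $G(p)+\langle\nabla F(x^k),\log_{x^k}p\rangle+d^2(x^k,p)/(2\tau_k)$. In our examples it involves only distances along $\Omega$, and is the projected gradient step for \eqref{eq:H} on an interval. It therefore has the rate $O(1/N)$ for $\mu=0$ and a linear rate for $\mu=1$, uniformly in $\kappa$, $\beta$, and $\delta$. The loss in Theorems \ref{thm:monotone} and \ref{thm:arbitrary} is caused by splitting the step.
\end{remark}

\subsection{Matching upper bounds}

We derive rates from Lemma~\ref{lem:descent} by taking $p$ on a geodesic from $x^k$ to $x^*$. This argument is standard for composite problems \cite{Nesterov}, and is used on manifolds in \cite{BJJP}.

\begin{theorem}[Iteration-complexity]
    \label{thm:upper}
    Let Assumptions \ref{ass:space} and \ref{ass:func} hold, let $x^0\in\dom G$, and put $h_k:=H(x^k)-H(x^*)$. Let $N\ge1$.
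    \begin{enumerate}[(i)]
        \item The constant step size $\tau=\min\{1/L,\sqrt{D/(LL_FN)}\}$ gives
        \[
            h_N\le\frac{36LD^2}{N}+93\sqrt{\frac{LL_FD^3}{N}}.
        \]
        \item If the curvature lies between $-\kappa$ and $\kappa$, the constant step size $\tau=(2L+5L_F\sqrt\kappa)^{-1}$ gives
        \[
            h_N\le\frac{4(2L+5L_F\sqrt\kappa)D^2}{N}.
        \]
        \item Let $H$ be $\mu$-convex with $0<\mu\le L$, and let $k_0:=\lceil108L/\mu\rceil$. The step sizes $\tau_k=108/(\mu(k+k_0))$ give
        \[
            h_N\le\frac{k_0^3h_0}{N^3}+\frac{C}{N^2},
            \quad\text{where}\quad
            C:=\frac{57\cdot108^3L^2L_F^2}{\mu^3}.
        \]
    \end{enumerate}
    In (i) and (iii), neither the step sizes nor the estimates depend on the curvature bounds.
\end{theorem}

\begin{proof}
    Let $p=\gamma(\theta)$, where $\gamma:[0,1]\to X$ is a geodesic from $x^k$ to $x^*$. If $H$ is $\mu$-convex with $\mu\ge0$, then \eqref{eq:key-free} gives
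    \begin{equation}
        \label{eq:recursion}
        h_{k+1}\le(1-\theta)h_k+\Bigl(\frac{9\theta^2}{\tau_k}-\frac\mu2\theta(1-\theta)\Bigr)d^2(x^k,x^*)+57L^2L_F^2\tau_k^3.
    \end{equation}

    For (i), take $\mu=0$ and $\theta=2/(k+2)$. Multiplying by $(k+1)(k+2)$, we get
    \[
        (k+1)(k+2)h_{k+1}\le k(k+1)h_k+\frac{36D^2}\tau+57(k+1)(k+2)L^2L_F^2\tau^3.
    \]
    Summation over $k=0,\dots,N-1$ yields $h_N\le36D^2/(N\tau)+57NL^2L_F^2\tau^3$. It remains to insert $\tau$. For (ii), the same calculation with \eqref{eq:key-kappa} yields $h_N\le4D^2/(N\tau)$.

    For (iii), write $j:=k+k_0$ and take $\theta=\mu\tau_k/36=3/j\le\frac12$. Then $\tau_k\le1/L$, and the coefficient of $d^2(x^k,x^*)$ in \eqref{eq:recursion} is nonpositive. Hence $h_{k+1}\le(1-3/j)h_k+C/j^3$, and so
    \[
        j(j-1)(j-2)h_{k+1}\le(j-1)(j-2)(j-3)h_k+C.
    \]
    Summation gives $N^3h_N\le k_0^3h_0+NC$.
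\end{proof}

Let $\mathcal E_N=\mathcal E_N(\kappa,L,L_F,D)$ be the infimum, over nonincreasing step sizes in $(0,2/L]$, of the worst-case value of $H(x^N)-H(x^*)$. The worst case is taken over spaces satisfying Assumption~\ref{ass:space} with curvature between $0$ and $\kappa$, functions satisfying Assumption~\ref{ass:func}, and sequences \eqref{eq:fb} with $x^0\in\dom G$.

\begin{corollary}[Optimal rate, nonincreasing step sizes]
    \label{cor:minimax}
    There are absolute constants $c_1,c_2>0$ with the following property. If $0<\kappa<\infty$ and $\kappa^{-1/2}\le L_F/L\le D\le NL_F/L$, then
    \[
        c_1R_N\le\mathcal E_N\le c_2R_N,
        \quad\text{where}\quad
        R_N:=\min\biggl\{\sqrt{\frac{LL_FD^3}{N}},\ \frac{\sqrt\kappa\,L_FD^2}{N}\biggr\}.
    \]
\end{corollary}

\begin{proof}
    The conditions on the parameters imply $LD^2/N\le R_N$. The upper bound thus follows from Theorem~\ref{thm:upper}(i) and (ii).

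    For the lower bound, put $r:=L_F/L$. Apply Theorem~\ref{thm:monotone} with $\kappa r^2\ge1$ and $D/r\in[1,N]$ in place of $\kappa$ and $D$. Then multiply all distances by $r$ and the objective by $Lr^2/L_0$. The rescaled problem has the parameters $\kappa$, $L$, $L_F$, and $D$. Its iterates with step sizes $\tau_k$ are those of the original problem with step sizes $\tau_kL/L_0$. The latter are at most $\frac15$ when $\tau_k\le2/L$. The error is therefore at least $R_N/(80L_0)$.
\end{proof}

In the same way, Theorem~\ref{thm:upper}(iii) matches the order $N^{-2}$ in the strongly convex part of Theorem~\ref{thm:monotone}. For $N\ge\kappa^2$, the minimum in Theorem~\ref{thm:arbitrary} is $\sqrt\kappa/N$. In that range, the factor $\sqrt\kappa$ in Theorem~\ref{thm:upper}(ii) is thus optimal among all step sizes in $(0,2/L]$, monotone or not. Uniformly in $\kappa$, the optimal order for nonmonotone step sizes lies between $N^{-3/4}$ and $N^{-1/2}$, and we have not determined it.

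\section{An example without linear convergence}
\label{sec:example}

The problems of Section~\ref{sec:fb} depend on $N$. On the capped cylinder, one fixed problem already rules out linear convergence for nonsummable step sizes, which include all those admitted in \cite{vKV}. We place the minimiser on the edge and let the segment continue into the cap. The projection of a point onto this segment then never lands close to the edge.

Let $X=S_\infty$ with $D=1$. Let $F$ be the function of Lemma~\ref{lem:F} with $\beta=1$, $\delta=0$, and $\mu=1$. Let $G$ be the indicator function of the meridian segment
\[
    \Omega_0:=\{(y,0)\mid-\tfrac1{20}\le y\le\tfrac12\}\subset A.
\]
Assumption~\ref{ass:func} holds, and $H(y,0)=5y_-^2+y^2/2$ on $\Omega_0$. Thus $H$ is $1$-convex, with the unique minimiser $x^*=(0,0)$.

\begin{theorem}[No linear convergence on the capped cylinder]
    \label{thm:single}
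    For every $x^0\in\Omega_0\setminus\{x^*\}$ and all step sizes $\tau_k\in(0,\frac15]$, the method \eqref{eq:fb} is well defined on this problem, and
    \[
        d(x^{k+1},x^*)\ge\frac{\tau_k^2}{5000}\quad\text{for all}\quad k\ge0.
    \]
    In particular, with a constant step size the iterates do not converge to $x^*$. If $\sum_k\tau_k=\infty$, then $\sum_k\sqrt{d(x^k,x^*)}=\infty$, so $d(x^k,x^*)$ is not $O(k^{-2-\epsilon})$ for any $\epsilon>0$.
\end{theorem}

\begin{proof}
    The claimed inequality keeps the iterates off the edge, so by induction we may assume that $x^k=(y_k,0)$ with $y_k\ne0$. We first show that $w^k=(a,\theta)$ exists and satisfies
    \begin{equation}
        \label{eq:w}
        -\tfrac1{20}\le a\le\tfrac12
        \quad\text{and}\quad
        \tau_k\le\theta\le\tfrac14.
    \end{equation}
    If $y_k>0$, the forward step stays on the side, with $a=(1-\tau_k)y_k$ and $\theta=\tau_k$. If $y_k<0$, it starts inside the flat cap with $\dot y=11|y_k|>0$ and $f^2\dot\phi=1$, and its speed is at most $\frac65$. If it reaches the edge, it crosses transversally. By \eqref{eq:hess}, $y$ is convex along the path, and hence increasing. Thus $y_k\le a\le\frac65\tau_k$. By Clairaut's relation, $\dot\phi=f^{-2}\in[1,(20/19)^2]$ throughout. This proves \eqref{eq:w}.

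    Let $x^{k+1}=(b,0)$, so that $d(x^{k+1},x^*)=|b|$. There is nothing to prove if $b=-\frac1{20}$. Otherwise, $b$ can be decreased within $\Omega_0$. Since $x^{k+1}$ is a nearest point to $w^k$, Lemma~\ref{lem:dist}(iv) shows that the minimum of $y$ on a geodesic from $w^k$ to $x^{k+1}$ is $m=b$. The point $(a,0)$ belongs to $\Omega_0$, so parts (ii) and (iii) of that lemma give
    \[
        (a-b)^2+\theta^2(1-2b_-)\le d_\theta^2(a,b)\le d_\theta^2(a,a)\le\theta^2\min\Bigl\{1,\ 1+a-\frac{\theta^2}{48}\Bigr\}.
    \]
    The first term of the minimum yields $|a-b|\le\theta\sqrt{2|b|}$. The second, together with $b+2b_-=|b|$, then yields
    \[
        \frac{\theta^2}{48}\le a+2b_-\le|b|+\theta\sqrt{2|b|}.
    \]
    If $|b|<\theta^2/5000$, the right-hand side is less than $(\frac1{5000}+\frac1{50})\theta^2<\theta^2/48$, a contradiction. Hence $|b|\ge\theta^2/5000\ge\tau_k^2/5000$.
\end{proof}

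\end{document}
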